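# What Is a Warm Start Worth? The Regret Frontier of Online Learning to Re-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

An online ranker usually starts from a list produced by an offline ranker. We determine how much such a list can reduce regret. Suppose that it has $K$ items and $v$ incorrectly ordered pairs, and that clicks follow an unknown click model. If $v\ge1$ is known, the minimax $n$-step regret is $\sqrt{vn}$ up to logarithmic factors. This rate does not depend on attraction gaps or examination probabilities, and $K$ enters only through logarithms. If $v$ is unknown, there is a trade-off. The best guarantee for a learner that accepts regret $B\ge K$ when its initial list is correct is

$$B+\sqrt{vn}+\min\{v,K\}\,n/B,$$

again up to logarithmic factors, and one algorithm attains it for all $v$ at once. The trade-off is caused by rarely clicked positions. When click probabilities are bounded away from zero, a second algorithm has regret $\tilde O(\sqrt{(1+v)n})$ without knowing $v$, and it satisfies the per-step safety constraint of BubbleRank.

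## 1 INTRODUCTION

Search engines and recommender systems are first trained offline and then improved from clicks. The online stage therefore begins with a ranked list that is probably good, but whose errors are unknown. General algorithms for online learning to rank (LTR), such as BatchRank [18], TopRank [9] and UniRank [5], make no use of this list.

Li et al. [10] proposed BubbleRank, which improves the initial list by exchanging neighbors. They measured the quality of the list by its number $v$ of incorrectly ordered pairs and proved a regret bound of order

$$K\,\frac{\chi_{\max}}{\chi_{\min}}\,\frac{K+v}{\Delta_{\min}}\,\log n .$$

Here $\chi_{\max}$ and $\chi_{\min}$ are the extreme examination probabilities, and $\Delta_{\min}$ is the smallest gap between two items. The bound suggests that a good list helps, but leaves three questions open. First, it has the same order for $v=0$ and $v=K$, so it does not say what a nearly correct list is worth. Second, it is vacuous if two items are nearly tied or one position is nearly ignored. Third, without a lower bound, it is unclear whether linear growth in $v$ is a property of the problem or of the algorithm.

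This paper answers these questions. We first introduce SplitRank, an algorithm with an exploration budget $B$. Its basic version has regret $vn/B+\tilde O(B)$, which is $\tilde O(\sqrt{vn})$ for the best budget. Its full version raises the budget when it finds errors in random sublists. We then prove a lower bound which shows that, as $B$ varies, SplitRank traces the optimal trade-off between good and bad initial lists. In particular, a learner with regret $\sqrt n$ on correct lists must have regret linear in $v$ until $v$ reaches $K$. Finally, we show that this loss disappears when all positions are clicked with constant probability, even under the safety constraint of [10].

## 2 BACKGROUND

We write $[K]=\{1,\dots,K\}$, where $K\ge2$. The horizon $n$ is known, and

$$\Lambda=\lceil 4\ln(nK)\rceil .$$

The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $\Lambda$. A positive number divided by zero is $+\infty$.

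### 2.1 CLICK MODELS

A list $\mathcal R$ is an ordering of the items $[K]$, and $\mathcal R(k)$ is its item at position $k$. Item $i$ has attraction probability $\alpha(i)\in(0,1]$. Position $k$ of $\mathcal R$ has examination probability $\chi(\mathcal R,k)\in[0,1]$.

In the position-based model (PBM) [14], $\chi(\mathcal R,k)$ depends only on $k$, and we take it to be nonincreasing. In the cascade model [4], it equals $\prod_{p<k}(1-\alpha(\mathcal R(p)))$. We allow zero examination probabilities, so our setting includes problems where only a prefix of the list is shown.

### 2.2 STOCHASTIC CLICK BANDIT

We use the stochastic click bandit of Zoghi et al. [18]. The learner receives an initial list $\mathcal R_0$ and knows neither $\alpha$ nor $\chi$. At step $t$ it displays a list $\mathcal R_t$ and observes the clicks. Given the past and $\mathcal R_t=\mathcal R$, position $k$ is clicked with probability $\chi(\mathcal R,k)\alpha(\mathcal R(k))$. Clicks within a step may be dependent.

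For the analysis, we label the items so that $\alpha(1)\ge\dots\ge\alpha(K)$, with ties ordered as in $\mathcal R_0$. Let $\mathcal R^*=(1,\dots,K)$. The reward and the regret are

$$r(\mathcal R)=\sum_{k=1}^K\chi(\mathcal R,k)\alpha(\mathcal R(k)),\qquad R(n)=\sum_{t=1}^n\mathbb E\,[r(\mathcal R^*)-r(\mathcal R_t)].$$

The incorrectly ordered pairs, or *inversions*, of a list are

$$\mathcal V(\mathcal R)=\{(i,j):i<j,\ \mathcal R^{-1}(i)>\mathcal R^{-1}(j)\}.$$

We write $\mathcal V_0=\mathcal V(\mathcal R_0)$ and $v=|\mathcal V_0|$.

## 3 LEARNING TO RE-RANK WITH A BUDGET

The *gain* of positions $p<q$ in a list is $\alpha(\mathcal R(q))-\alpha(\mathcal R(p))$. Exchanging their items is *improving* if the gain is positive. *Cut* $k$ is the boundary between positions $k$ and $k+1$.

With budget $b$, we tolerate a gain of up to $(q-p)/b$. The items on the wrong side of a cut can be paired so that their distances sum to at most $v$. The tolerated errors therefore cost at most $v/b$ per step.

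The tolerance also makes exploration cheap. Suppose that $N$ consecutive items differ in attraction by about $\varepsilon$. We need to estimate them only to a precision of about $\varepsilon+N/b$. Shuffling them until that precision is reached loses about $N\varepsilon/(\varepsilon+N/b)^2\le b$ clicks, whatever $N$ and $\varepsilon$ are.

### 3.1 ESTIMATES

Our algorithms explore by shuffling disjoint *groups* of positions, uniformly and independently. A group keeps the same items for a run of consecutive steps, and its counters start at zero.

For items $i\ne j$ of a group, let $w(i,j)$ count the steps in which $i$ is displayed above $j$ and is clicked. Let $m(i,j)=w(i,j)+w(j,i)$. Our confidence interval for $\alpha(i)/\alpha(j)$ is

$$\mathcal C(i,j)=\Big\{y\ge0:\ \Big|w(i,j)-\frac{y}{1+y}\,m(i,j)\Big|\le\sqrt{\Lambda\, m(i,j)}\Big\},\qquad \mathcal C(i,i)=\{1\}.$$

An *estimate* $(x,\sigma)$ of a group assigns a score $x_i$ to each of its items and has a precision $\sigma$. The trivial estimate $x\equiv0$, $\sigma=1$ is always available. In addition, each item $a$ of the group for which all $\mathcal C(i,a)$ are bounded gives the estimate

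$$x_i=\min\mathcal C(i,a),\qquad \sigma=\max_i\operatorname{length}\mathcal C(i,a).$$

### 3.2 ALGORITHM

The subroutine Pass works on the sublist of $\mathcal R$ at a set of positions $\mathcal P$ and leaves the other items in place. Its groups are intervals of this sublist, called *blocks*.

Set $h=10\Lambda$ and $H=40h$. A block is *active* if it has at least two items and depth less than $h$. An active block with $N$ items is *ready* if one of its estimates satisfies

$$G:=\max_i x_i-\min_i x_i+\frac{N-1}{b}\ \ge\ H\sigma. \tag{1}$$

**Algorithm 1: Pass$(\mathcal R,\mathcal P,b,T)$.** Start with the whole sublist as one block of depth $0$. Repeat the following $T$ times, and then return $\mathcal R$.

1. While some block is ready, take one of its estimates that satisfies (1) and split the block as follows.
   - While the block has an item $i$ above an item $j$ with $x_j>x_i+\sigma$, exchange them in $\mathcal R$.
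   - Sort the scores as $x_{(1)}\ge\dots\ge x_{(N)}$ and set $z_p=x_{(p)}-p/b$. Note that $z_1-z_N=G$.
   - Draw $\tau$ uniformly from $[z_N+G/4,\ z_1-G/4]$.
   - Replace the block by two blocks of the next depth. The upper one consists of its first $|\{p:z_p\ge\tau\}|$ positions.
2. Display $\mathcal R$ with every active block shuffled, and update the counters.

A split need not separate better items from worse ones. However, since $\tau$ is random, it is unlikely to harm any fixed cut. Repeated passes then repair all cuts, because every permanent exchange is improving with high probability.

**Algorithm 2: SplitRank$(\mathcal R_0,B)$.** Set the base list $\bar{\mathcal R}\gets\mathcal R_0$ and the current budget $\bar B\gets B$. For $T=1,2,4,\dots$, run an *epoch* of $36\Lambda$ *rounds*. Stop after $n$ steps in total. A round is the following.

1. Run the *main pass* $\bar{\mathcal R}\gets\text{Pass}(\bar{\mathcal R},[K],\bar B,T)$.
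2. For all $u,b\in\{1,2,4,\dots\}$ with $u\le K$ and $b\le B$, run a *probe*.
   - Divide the positive integers into consecutive strata of size $u$. Draw one number uniformly and independently from each stratum that meets $[K]$. Let $\mathcal P$ contain the drawn numbers that are at most $K$.
   - Run $\text{Pass}(\bar{\mathcal R},\mathcal P,b,T)$. Let $Z$ be the largest distance, measured within the sublist, between the initial and final places of an item. Discard the returned list.
3. If some probe of this round has $u^2Z>\bar B^2/n$, double $\bar B$.

*Basic SplitRank* omits steps 2 and 3.

## 4 THEORETICAL ANALYSIS

We state the regret bounds in Section 4.1, turn to safety in Section 4.2, and discuss the results in Section 4.3. The theorems are proved in Sections 4.4 to 4.6, using lemmas from Appendix A.

### 4.1 REGRET BOUNDS

Write $\chi_k=\chi(\mathcal R^*,k)$.

**Assumption 1.** For every list $\mathcal R$ and position $k$:

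- **A1.** $r(\mathcal R)\le r(\mathcal R^*)$.
- **A2.** $\chi(\mathcal R,k)$ depends only on $(\mathcal R(1),\dots,\mathcal R(k-1))$.
- **A3.** $\chi_1\ge\dots\ge\chi_K$.
- **A4.** $\chi(\mathcal R,k)\ge\chi_k$.

These conditions follow from those of Li et al. [10]. They hold in the PBM and in the cascade model, also when only a prefix is shown. We assume them throughout.

Define the weighted number of inversions

$$W=\sum_{(i,j)\in\mathcal V_0}(\chi_i-\chi_j)\ \le\ v .$$

**Theorem 1.** *Let $1\le B\le nK$.*

*(a) Basic SplitRank has $R(n)\le Wn/B+O(\Lambda^8B)$.*

*(b) SplitRank has*
$$R(n)\le O(\Lambda^{12})\Big(B+\sqrt{vn}+\frac{\min\{v,K\}\,n}{B}\Big).$$

The next theorem shows that these terms are necessary.

**Theorem 2.** *Fix an algorithm, an initial list, and an integer $1\le v\le\binom K2$.*

*(a) In some PBM with $|\mathcal V_0|\le v$, we have $R(n)\ge\sqrt{vn}/384$. All examination and attraction probabilities of this PBM are at least $7/16$.*

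*(b) Suppose that $R(n)\le B$ in every PBM with $\mathcal V_0=\emptyset$. Then in some PBM with $|\mathcal V_0|\le v$,*
$$R(n)=\Omega\Big(\min\Big\{n,\ \frac{\min\{v,K\}\,n}{B}\Big\}\Big).$$

### 4.2 SAFETY

The safety constraint of Li et al. [10] is

$$|\mathcal V(\mathcal R_t)|\le v+K/2\quad\text{for all }t\le n. \tag{2}$$

SplitRank need not satisfy (2), and no algorithm with comparable regret can. To see this, let $K\ge3$, let only the first position be examined, and let $\mathcal R_0$ be correct. Showing the last item first violates (2), so a safe learner is unlikely ever to do it. It is equally unlikely to do it when that item is the best one, and then its regret is linear.

The situation changes when $\kappa=\alpha(K)\sqrt{\chi_K}$ is bounded away from zero. For each $d\in\{1,2,4,\dots\}$ with $d\le\max\{1,K/4\}$, call the pairs of positions $(sd,(s+1)d)\in[K]^2$ *links*. Divide the links into *families* according to $d$ and $s\bmod 8$.

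Any positions $p<q$ are joined by an increasing path of links, obtained by decomposing $[p,q)$ into maximal intervals of the form $[sd,(s+1)d)$. This path has at most eight links of the largest length and at most two of every other length. So it has at most $2\log_2K+8\le4\Lambda$ links. Let $\theta(i)=\ln\alpha(i)$.

**Algorithm 3: SkipRank$(\mathcal R_0)$.** Set $\bar{\mathcal R}\gets\mathcal R_0$. For $T=1,2,4,\dots$, run the following epoch. Stop after $n$ steps in total.

1. For each family, display $\bar{\mathcal R}$ for $T$ steps with each link of the family shuffled as a group of two. A link with items $i,j$ yields the interval $\ln\mathcal C(i,j)$ for $\theta(i)-\theta(j)$. Stop shuffling the link once the length of this interval is at most $1/(24\Lambda)$ times its distance from zero.
2. For all items $i\ne j$, form an interval for $\theta(j)-\theta(i)$ by adding the link intervals along the path between their positions.
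3. While some $j$ is below some $i$ and this interval lies in $(0,\infty)$, exchange them in $\bar{\mathcal R}$. Make at most $K^2$ exchanges.

**Theorem 3.** *SkipRank, which knows neither $v$ nor $\kappa$, satisfies (2) with probability at least $1-(nK)^{-2}$. Its regret is*
$$R(n)=O\big(\Lambda^3\kappa^{-1}\sqrt{(1+v)n}\big).$$

Without a lower bound on $\kappa$, a cumulative form of safety is still available.

**Proposition 4.** *In any PBM, with probability at least $1-(nK)^{-2}$, basic SplitRank satisfies $\sum_{s\le t}r(\mathcal R_s)\ge t\,r(\mathcal R_0)-O(\Lambda^7B)$ for all $t\le n$.*

### 4.3 DISCUSSION

Suppose that an upper bound $v\ge1$ on $|\mathcal V_0|$ is known. Theorem 1(a) with $B=\sqrt{vn}$ and Theorem 2(a) show that the minimax regret is $\tilde\Theta(\sqrt{vn})$. So, up to logarithms, a long list with few errors is as easy to repair as a short one. Moreover, inversions between items whose correct positions are never examined do not contribute to $W$.

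When $v$ is unknown, consider any algorithm. Let $\Phi(v)$ be its worst-case regret over problems with $|\mathcal V_0|\le v$, and let $B=\Phi(0)$. If $B\ge K$, then Theorems 1(b) and 2 show that SplitRank with budget $B$ has regret $\tilde O(\Phi(v))$ for every $v$ simultaneously. If $1\le B<K$, the same holds for $v\le B$, while $\Phi(v)=\Omega(n)$ for $v>B$.

The choice $B=\sqrt n$, for $n\ge K^2$, illustrates the trade-off. The rates below omit logarithms and hold for $v\ge1$.

| Setting | Optimal regret |
|---|---|
| $v$ is known | $\sqrt{vn}$ |
| $v$ is unknown, regret $\sqrt n$ is required at $v=0$ | $\min\{v,K\}\sqrt n$ |
| $v$ is unknown, $\kappa$ is constant, with or without (2) | $\sqrt{vn}$ |

In the second row, the learner is optimal both for nearly correct lists and for arbitrary lists. It pays in between: a list with $K$ inversions is worth no more than an arbitrary one.

### 4.4 PROOFS OF THEOREM 1 AND PROPOSITION 4

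The *deficit* of a list at cut $k$ is

$$D_k(\mathcal R)=\sum_{p\le k}\big(\alpha(p)-\alpha(\mathcal R(p))\big).$$

Let $v_k(\mathcal R)$ count the inversions $(i,j)$ with $i\le k<j$. By Lemma 5(a),

$$\sum_{t=1}^n\big(r(\mathcal R^*)-r(\mathcal R_t)\big)\le\sum_{k<K}(\chi_k-\chi_{k+1})\sum_{t=1}^nD_k(\mathcal R_t). \tag{3}$$

We work on the event $\mathcal E$ of Lemma 7. There, all permanent exchanges are improving (Lemma 8), so $D_k(\bar{\mathcal R})$, $v_k(\bar{\mathcal R})$ and $|\mathcal V(\bar{\mathcal R})|$ never increase (Lemma 5). The regret is always at most $nK$, so events of probability $O((nK)^{-2})$ contribute $O(1)$. Let

$$\Gamma=6144\,hH^2\Lambda=O(\Lambda^4).$$

**Part (a).** By Lemma 10, each complete pass is *clean* for cut $k$ with conditional probability at least $1/2$. Except with probability $nK2^{-36\Lambda}$, every complete epoch therefore contains a clean pass for every cut. Lemma 10(c), applied to the preceding epoch, shows that throughout the epoch with parameter $T$,

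$$D_k(\bar{\mathcal R})\le\frac{v_k(\mathcal R_0)}B+\frac{2\Lambda\Gamma B}{T\chi_k}.$$

This also holds in the first epoch, because $D_k\le\sqrt{v_k}\le v_k/B+B$.

There are $O(\Lambda^2)$ passes. Summing Lemma 10(a) over them gives

$$\sum_{t=1}^nD_k(\mathcal R_t)\le\frac{n\,v_k(\mathcal R_0)}B+\frac{O(\Lambda^7B)}{\chi_k}.$$

Since $\sum_k(\chi_k-\chi_{k+1})v_k(\mathcal R_0)=W$, the claim follows from (3) and Lemma 6.

**Part (b).** Every probe has $Z\le K/u$, so $u^2Z\le K^2$. The budget can thus double only while $\bar B<K\sqrt n$, which happens at most $\Lambda$ times. Let $B^+$ be its final value.

By Lemma 11, each complete round is *successful* for cut $k$ with conditional probability at least $1/6$. By inequality (6) in the appendix, a complete epoch has at least $2\Lambda$ successful rounds, except with probability $e^{-\Lambda}$. Take a union bound over cuts and epochs. Then every complete epoch has, for every cut, a successful round in which the budget does not double. By Lemma 11, throughout the epoch with parameter $T$,

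$$D_k(\bar{\mathcal R})\le O(\Lambda)\Big(\frac{\min\{v,K\}}B+\sqrt{\frac vn}+\frac{\Gamma(B^++\sqrt{vn})}{T\chi_k}\Big).$$

In the first epoch, this follows from $D_k\le\sqrt v$.

There are $O(\Lambda^4)$ passes, including probes. Each starts from the base list and has budget at most $B^+$. By Lemma 10(a) and Lemma 6, the right side of (3) is at most

$$O(\Lambda)\,\frac{\min\{v,K\}\,n}B+O(\Lambda^{10})\big(B^++\sqrt{vn}\big). \tag{4}$$

It remains to bound $B^+$. In any ordering of a sublist, the place of an item differs from its correct place by at most the number of inversions. So on $\mathcal E$, a probe has $Z\le2Y$, where $Y$ is the initial number of inversions in its sublist.

Two given positions are both sampled with probability at most $u^{-2}$. Since $|\mathcal V(\bar{\mathcal R})|\le v$ on $\mathcal E$,

$$\mathbb E[u^2Z\,\mathbb 1_{\mathcal E}]\le2\,\mathbb E\big[u^2Y\,\mathbb 1\{|\mathcal V(\bar{\mathcal R})|\le v\}\big]\le2v.$$

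The doubling rule gives $B^+\le B+2\sqrt{n\sum u^2Z}$, where the sum is over the $O(\Lambda^4)$ complete probes. By Jensen's inequality, $\mathbb E[B^+\mathbb 1_{\mathcal E}]\le B+O(\Lambda^2)\sqrt{vn}$. Substituting this into (4) proves the theorem. ∎

**Proposition 4.** In a PBM, Lemma 5(a) is an equality. Hence

$$r(\mathcal R_0)-r(\mathcal R_s)=\sum_{k<K}(\chi_k-\chi_{k+1})\big(D_k(\mathcal R_s)-D_k(\mathcal R_0)\big).$$

On $\mathcal E$, Lemma 10(a) gives $\sum_{s\le t}(D_k(\mathcal R_s)-D_k(\mathcal R_0))\le O(\Lambda^2)\Gamma B/\chi_k$. Now apply Lemma 6. ∎

### 4.5 PROOF OF THEOREM 2

All attraction and examination indicators in this proof are independent. We use the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ on the Bernoulli divergence.

**Part (a).** Let $\ell=\min\{\lfloor\sqrt v\rfloor,\lfloor K/2\rfloor\}\ge\sqrt v/3$ and $\Delta=1/(16\sqrt n)$. The first $\ell$ positions are examined with probability $1$, and the others with probability $1/2$.

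Divide the first $2\ell$ items of $\mathcal R_0$ into pairs. In each pair, an independent fair coin selects a *good* item, with attraction $1/2+\Delta$. All other items have attraction $1/2-\Delta$. Every outcome has $|\mathcal V_0|\le\ell^2\le v$.

Call an item *misplaced* if it is good and outside the first $\ell$ positions, or not good and inside them. The regret of a step is $\Delta/2$ times the number of misplaced items.

Flipping one coin changes the law of the history by a divergence of at most $2n\cdot17\Delta^2<1/2$, even if all attraction indicators are revealed. By Pinsker's inequality, the total variation distance is at most $1/2$. So in each step, the first item of each pair is misplaced with probability at least $1/4$. The average regret is at least $\Delta n\ell/8\ge\sqrt{vn}/384$.

**Part (b).** We use the argument of Lattimore [8]. Let $\ell=\min\{v,K-1\}$. By increasing $B$ if needed, assume that $B\ge\ell$. It suffices to find regret $\Omega(\ell n/B)$. If $B>\ell\sqrt n/32$, part (a) provides it.

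Otherwise, let $\Delta=\ell/(256B)$. The first position is always examined and no other position is. Give item $\mathcal R_0(1)$ attraction $1/2+\Delta$ and all other items attraction $1/2$. Then $\mathcal V_0=\emptyset$, so the regret is at most $B$. Hence some item $j\in\{\mathcal R_0(2),\dots,\mathcal R_0(\ell+1)\}$ is shown first at most $B/(\ell\Delta)\le n/4$ times in expectation.

Now raise $\alpha(j)$ to $1/2+2\Delta$. The new problem has $|\mathcal V_0|\le\ell$. The divergence between the two histories is at most $17\Delta^2B/(\ell\Delta)<1/8$, so their total variation distance is at most $1/4$. In the new problem, $j$ is therefore shown first at most $n/2$ times in expectation. The regret is at least $\Delta n/2=\ell n/(512B)$. ∎

### 4.6 PROOF OF THEOREM 3

We work on $\mathcal E$, where all intervals are valid. Every permanent exchange is then improving, so the limit of $K^2$ exchanges is not reached and $|\mathcal V(\bar{\mathcal R})|\le v$.

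**Safety.** Exchanging the ends of a link of length $d$ reorders $2d-1\le K/2$ pairs. If a family has two or more links, then $d\le K/10$, and together they reorder at most $(K/(8d)+1)\,2d\le K/2$ pairs. This proves (2).

**The base list.** At most one link of a family crosses any cut, so $D_k(\mathcal R_t)\le\sqrt v+1$. This proves the regret bound when $\alpha(K)<1/n$. Assume that $\alpha(K)\ge1/n$, and let $\lambda_t=32\kappa^{-1}\sqrt{\Lambda/t}$.

Let $\varepsilon_T$ be the maximum of $\theta(\bar{\mathcal R}(q))-\theta(\bar{\mathcal R}(p))$ over $p\le q$ at the start of epoch $T$. It never increases, by Lemma 5(c). We show by induction that

$$\varepsilon_T\le4\Lambda\lambda_{T/2}. \tag{5}$$

Since $\varepsilon_1\le\ln n\le4\Lambda$, (5) holds whenever $\lambda_{T/2}>1$, and in particular for $T=1$. For the remaining inductive step, suppose that $\lambda_T\le1$.

Let a more attractive item $j$ be below an item $i$ after epoch $T$. Then $0<\theta(j)-\theta(i)\le\varepsilon_T$. Consider the list at the start of the epoch, and let $a$ be the upper and $a'$ the lower of $i,j$ there. Every item on the path between them has its $\theta$-value in $[\theta(a')-\varepsilon_T,\ \theta(a)+\varepsilon_T]$. This range has length at most $3\varepsilon_T$.

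A stopped link on this path thus has an interval of length at most $\varepsilon_T/(8\Lambda)$. Any other link has an interval of length at most $\lambda_T$, by Lemma 12. The summed interval contains both $\theta(j)-\theta(i)$ and a nonpositive number, since otherwise $i$ and $j$ would be exchanged. Therefore

$$\varepsilon_{2T}\le\max\{\varepsilon_T/2,\ 4\Lambda\lambda_T\}\le4\Lambda\lambda_T ,$$

which proves (5). A positive gain is at most the corresponding difference of $\theta$-values. So Lemma 5(b) gives $D_k(\bar{\mathcal R})\le4\Lambda\lambda_{T/2}\sqrt v$ during epoch $T$.

**Exploration.** Suppose that a link with items $i,j$ is not stopped after $t\ge1$ steps. If $\lambda_t\le1$, the stopping rule and Lemma 12 give $|\theta(i)-\theta(j)|\le25\Lambda\lambda_t$. So $|\alpha(i)-\alpha(j)|\le25\Lambda\lambda_t$, and this is trivial if $\lambda_t>1$.

The deficits at a cut, summed over the $T$ steps of one family, are therefore at most

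$$4\Lambda T\lambda_{T/2}\sqrt v+1+\sum_{t=1}^{T-1}25\Lambda\lambda_t=O\big(\Lambda^{3/2}\kappa^{-1}\sqrt{(1+v)T}\big).$$

Sum over the $O(\Lambda)$ families and the powers of two $T\le n$, and apply (3). ∎

## 5 RELATED WORK

The closest work is BubbleRank [10], from which we take the problem, the quality measure $v$, and the constraint (2). Shiino et al. [15] extended it to explore unranked items and evaluated the extension empirically. Neither paper proves a lower bound in $v$.

BatchRank [18] and TopRank [9] learn in broad classes of click models by shuffling blocks and splitting them. We borrow this scheme. Their splits are certified by the data, whereas ours are random and may be wrong. When all $K$ items are ranked, the gap-free bound of TopRank is $\tilde O(K^2\sqrt n)$, under assumptions that do not require click probabilities to factor. Under Assumption 1, Theorem 1 gives $\tilde O(K\sqrt n)$ even for the worst initial list. UniRank [5] improves the asymptotic gap-dependent bound. Kveton et al. [7] and Azizi et al. [1] study warm starts through priors over item attractions. Our learner receives only an order.

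Lattimore [8] characterized the Pareto regret frontier of multi-armed bandits. Regret $B$ against one arm forces regret of order $(k-1)n/B$ against the $k$-th most favored arm, and this is attainable up to a logarithm. That setting corresponds to ours with a single examined position. The proof of Theorem 2(b) is his argument, and the shift $p/b$ in Pass is analogous to the shifted indices of his algorithm. Our main technical contribution is the upper bound, where all cuts must be repaired together and clicks are confounded by unknown examination probabilities.

Conservative bandits [17] constrain the cumulative loss against a baseline, as in Proposition 4. Hu et al. [6] obtain such protection in combinatorial semi-bandits, for baseline distributions that cover the arms.

The comparison complexity of sorting as a function of the number of inversions is classical [11], and Bai and Coester [2] refine it for sorting with predictions. Randomized exchanges for unbiased click comparisons are due to Radlinski and Joachims [13]. Wang et al. [16] multiply ratios along adjacent exchanges to estimate position bias. SkipRank applies the same idea to attractions, along paths like those of a skip list [12]. Random boundaries that rarely separate a fixed pair are a standard tool in metric partitioning [3].

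## 6 CONCLUSIONS

We determined, up to logarithmic factors, how the worst-case regret of online LTR depends on the number of inversions in the initial list. The dependence is a square root when this number is known. When it is unknown, regret on correct lists must be traded against regret on imperfect ones, and SplitRank attains the optimal trade-off. When all positions are clicked with constant probability, the square-root rate is attainable adaptively and safely.

Several questions remain. Our logarithmic factors are large, and we make no claim about practical performance on short lists. We do not know the best dependence on $\kappa$ in Theorem 3, which governs the transition between the two regimes. It would also be useful to measure the value of an initial ranker that is shared across queries.

## A LEMMAS

A group *straddles* cut $k$ if it has positions on both sides of the cut. Its *spread* is the difference between its largest and smallest attraction probabilities.

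**Lemma 5.** *Let $\mathcal R$ be a list.*

*(a) We have $r(\mathcal R^*)-r(\mathcal R)\le\sum_{k<K}(\chi_k-\chi_{k+1})D_k(\mathcal R)$, with equality in the PBM.*

*(b) Fix $k<K$. Let $p_1,\dots,p_\ell\le k$ be the positions that hold items greater than $k$. Let $q_1,\dots,q_\ell>k$ be the positions that hold items at most $k$. Then $D_k(\mathcal R)$ is the sum of the gains of the pairs $(p_s,q_s)$, and*
$$\ell^2\le\sum_s(q_s-p_s)=v_k(\mathcal R).$$
*In particular, $D_k(\mathcal R)\le\sqrt{v_k(\mathcal R)}$.*

*(c) An improving exchange increases none of $|\mathcal V|$, $v_k$, $D_k$, the largest gain, and the largest ratio $\alpha(\mathcal R(q))/\alpha(\mathcal R(p))$ over $p<q$. The same holds within any sublist that contains both exchanged items.*

*Proof.* (a) By A4, $r(\mathcal R^*)-r(\mathcal R)\le\sum_k\chi_k(\alpha(k)-\alpha(\mathcal R(k)))$, with equality in the PBM. Sum by parts and use $D_K=0$.

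(b) The formula for $D_k$ follows by cancelling common items. If the $s$-th highest of the items $1,\dots,k$ is at position $q$, then $q-s$ items greater than $k$ lie above it. Hence

$$v_k(\mathcal R)=\sum_{i\le k}(\mathcal R^{-1}(i)-i)=\sum_s(q_s-p_s).$$

The positions are distinct, so this is at least $\sum_{s\le\ell}(2s-1)=\ell^2$.

(c) The exchange removes the inversion between its two items. No third item forms more inversions with them than before. Now fix a cut. The set of items above it is either unchanged, or one member is replaced by a more attractive item. So $D_k$ does not increase, the smallest attraction above the cut does not decrease, and the largest attraction below it does not increase. This gives the claims on gains and ratios. Finally, $\sum_{i\le k}\mathcal R^{-1}(i)$ does not increase, because the item with the smaller label moves up. ∎

**Lemma 6.** *Let $A\ge1$ and $Y_k\ge0$. If $X_k\le\min\{nK,\ Y_k+A/\chi_k\}$ for all $k<K$, then*
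$$\sum_{k<K}(\chi_k-\chi_{k+1})X_k\le\sum_{k<K}(\chi_k-\chi_{k+1})Y_k+\Lambda A.$$

*Proof.* We have $X_k-Y_k\le\min\{nK,A/x\}$ for all $x\in[\chi_{k+1},\chi_k]$. By A3, the weighted sum of these differences is at most

$$\int_0^1\min\{nK,A/x\}\,dx\le1+A\ln(nK)\le\Lambda A.\qquad∎$$

We use the following standard inequality. Let $X_s\in\{0,1\}$ be adapted, with conditional means $\nu_s$. Then

$$\mathbb P\Big(\exists t:\ \sum_{s\le t}X_s<\frac12\sum_{s\le t}\nu_s-\Lambda\Big)\le e^{-\Lambda}. \tag{6}$$

Indeed, $1-(1-e^{-1})\nu\le e^{-\nu/2}$, so $\exp\sum_{s\le t}(\nu_s/2-X_s)$ is a nonnegative supermartingale, and Ville's maximal inequality applies.

**Lemma 7.** *For each of our algorithms, there is an event $\mathcal E$ of probability at least $1-(nK)^{-2}$ on which the following hold for all groups, all their items $i\ne j$, and all times.*

*(a) $\alpha(i)/\alpha(j)\in\mathcal C(i,j)$.*

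*(b) Suppose that a group of size $N$ straddles cut $k$, has $\rho$ positions above it, and has been shuffled $t$ times. Then*
$$m(i,j)\ge\frac{t\,(\alpha(i)+\alpha(j))\,\chi_k\,\rho}{4(N-1)}-\Lambda .$$

*Proof.* Condition on everything before the shuffle of a step. Exchanging $i$ and $j$ preserves the distribution of the displayed list. It also leaves unchanged all items above the upper of the two. By A2, the counters $w(i,j)$ and $w(j,i)$ therefore increase with probabilities $\alpha(i)\xi$ and $\alpha(j)\xi$, for the same $\xi$. These two events are disjoint.

Item $i$ takes the $s$-th position of the group and lies above $j$ with probability $(N-s)/(N(N-1))$. By A3 and A4,

$$\xi\ge\chi_k\sum_{s=1}^{\rho}\frac{N-s}{N(N-1)}\ge\frac{\chi_k\,\rho}{2(N-1)}.$$

By (6), claim (b) holds for this pair and all $k$, except with probability $e^{-\Lambda}$.

Given that $m=m(i,j)$ increases, $w=w(i,j)$ increases with probability $\pi=\alpha(i)/(\alpha(i)+\alpha(j))$. By Hoeffding's lemma, $\exp(\eta(w-\pi m)-\eta^2m/8)$ is a supermartingale for every real $\eta$. Apply Ville's inequality with $\eta=\pm4\sqrt{\Lambda/m_0}$ for each $m_0\in[n]$. This shows that (a) fails with probability at most $2ne^{-2\Lambda}\le e^{-\Lambda}$.

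At each step, a pair of items belongs to at most one group that is shuffled for the first time. A union bound over steps and unordered pairs gives a failure probability of at most $nK^2e^{-\Lambda}\le(nK)^{-2}$. ∎

On $\mathcal E$, every estimate $(x,\sigma)$ has a scale $\omega\in(0,1]$ such that the values $y_i=\alpha(i)/\omega$ satisfy

$$x_i\le y_i\le x_i+\sigma. \tag{7}$$

The scale is $1$ for the trivial estimate and $\alpha(a)$ for the estimate given by item $a$.

**Lemma 8.** *On $\mathcal E$, the following hold in any pass.*

*(a) Every permanent exchange is improving.*

*(b) Suppose that a block is split using $(x,\sigma)$. For the rest of the pass, the item $i$ at its $p$-th position in $\mathcal R$ satisfies $x_{(p)}-2\sigma\le y_i\le x_{(p)}+3\sigma$.*

*(c) Every block of depth $h$ has spread at most $1/(nK)$.*

*Proof.* (a) By (7), $x_j>x_i+\sigma$ implies $y_j>y_i$.

(b) After the exchanges of the split, $y_j\le y_i+2\sigma$ whenever $j$ is below $i$ in the block. Items never leave the block's positions during the pass, so this remains true by Lemma 5(c).

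Let $i$ be at the $p$-th position. The first $p$ items have values at least $y_i-2\sigma$, and the last $N-p+1$ have values at most $y_i+2\sigma$. So $y_i$ is within $2\sigma$ of the $p$-th largest value. By (7), that value lies in $[x_{(p)},x_{(p)}+\sigma]$.

(c) Consider a child with $N'$ items. Its $z$-values have range at most $3G/4$. Suppose that $N'-1>\frac78(N-1)$. Then the term $(N-1)/b$ in (1) has dropped by less than $G/8$, so the range of the sorted scores has dropped by at least $G/8$.

Let $U$ be the range of $y$ in the parent. By (7), the parent's scores have range at most $U+\sigma$, and $U\le G+\sigma\le2G$. By (b) and $\sigma\le G/H$, the range of $y$ in the child is at most

$$U+6\sigma-G/8\le U-G/16\le\tfrac{31}{32}U.$$

Thus each split either multiplies $N-1$ by at most $7/8$ or multiplies the spread by at most $31/32$. A block with at least two items has undergone at most $8\ln K$ splits of the first kind. If its depth is $h\ge40\ln(nK)$, it has undergone at least $32\ln(nK)$ splits of the second kind. ∎

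**Lemma 9.** *Consider a block with spread $\varepsilon$ in a pass with budget $b$. Suppose that it straddles cut $k$, has $\rho$ positions above the cut, and is shuffled $t$ times. On $\mathcal E$,*
$$t\,\chi_k\,\rho\,\varepsilon\le\Gamma b/h .$$

*Proof.* Assume that $t\ge1$. The block was not ready after $t-1$ shuffles. The trivial estimate then shows that $(N-1)/b<H$. Let $a$ be the most attractive item of the block, and set

$$G^*=\frac\varepsilon{\alpha(a)}+\frac{N-1}b\le2H,\qquad M=\Lambda\Big(\frac{64H}{G^*}\Big)^2\ge1024\Lambda.$$

Suppose that $m(i,a)\ge M$ for all $i\ne a$ at that time. Each $\mathcal C(i,a)$ is the image of an interval under the map $\pi\mapsto\pi/(1-\pi)$. That interval has length at most $2\sqrt{\Lambda/M}=G^*/(32H)\le1/16$ and contains a point that is at most $1/2$. The map has derivative less than $16$ there.

The estimate given by $a$ thus has $\sigma\le G^*/(2H)$. By (7), it also has $G\ge G^*-\sigma\ge H\sigma$. So the block was ready, a contradiction.

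Hence $m(i,a)<M$ for some $i$. Let $\nu=\alpha(a)\chi_k\rho/(2(N-1))\le1$. Lemma 7(b) gives $(t-1)\nu/2-\Lambda<M$, so $t\nu\le3M$. Finally, $(G^*)^2\ge4\varepsilon(N-1)/(\alpha(a)b)$, and therefore

$$t\,\chi_k\,\rho\,\varepsilon\le\frac{6(N-1)}{\alpha(a)}\,M\varepsilon\le6144H^2\Lambda b=\Gamma b/h.\qquad∎$$

A pass is *clean* for cut $k$ if every split of a block that straddles the cut has $|\tau-z_\rho|\ge5\sigma$. Here $\rho$ is the number of positions of that block above the cut.

**Lemma 10.** *Consider $\mathrm{Pass}(\mathcal R,\mathcal P,b,T)$ with $b\ge1$ and $T\le n$. Given the history before the pass, it is clean for cut $k$ with probability at least $1/2$. On $\mathcal E$, the following hold.*

*(a) For any $t\le T$, the deficits at cut $k$ of the first $t$ displayed lists sum to at most $tD_k(\mathcal R)+\Gamma b/\chi_k$.*

*(b) Suppose that the pass is complete and clean for $k$. Let $\mathcal S'$ be the final sublist and $k'=|\mathcal P\cap[k]|$. Then for all $p\le k'<q$,*
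$$\alpha(\mathcal S'(q))-\alpha(\mathcal S'(p))\le\frac{q-p}b+\frac{\Gamma b}{T\chi_k\,(k'-p+1)}.$$

*(c) If in addition $\mathcal P=[K]$, then $D_k(\mathcal S')\le v_k(\mathcal R)/b+\Lambda\Gamma b/(T\chi_k)$.*

*Proof.* The blocks that straddle the cut form a nested chain, and at most $h$ of them are active. Each split violates cleanness with conditional probability at most $10\sigma/(G/2)\le20/H$. The total is at most $20h/H=1/2$.

(a) Permanent exchanges do not increase $D_k$. Only the shuffle of a straddling block changes $D_k$, and it adds at most $\rho\varepsilon$ per step. Sum Lemma 9 over the chain.

(b) First suppose that some split separates $p$ from $q$. Index positions within the block of that split, which does not change $q-p$. Both $\tau$ and $z_\rho$ lie in $[z_q,z_p]$, so $z_p-z_q\ge5\sigma$. By Lemma 8(b), the final gain divided by $\omega$ is at most

$$x_{(q)}-x_{(p)}+5\sigma=\frac{q-p}b-(z_p-z_q)+5\sigma\le\frac{q-p}b.$$

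Since $\omega\le1$, the claim follows.

Now suppose that $p$ and $q$ end in the same block. If it has depth $h$, the gain is at most $1/(nK)$ by Lemma 8(c), and this is at most the second term of the claimed bound.

Otherwise, a block containing $p$ and $q$ was shuffled in each of the $T$ steps. One of these blocks was shuffled at least $T/h$ times. It contains both final items and has $\rho\ge k'-p+1$. Lemma 9 bounds its spread by the second term.

(c) Sum (b) over the pairs of Lemma 5(b). The numbers $k-p_s+1$ are distinct, so their reciprocals sum to at most $1+\ln K\le\Lambda$. ∎

**Lemma 11.** *Fix a cut $k$ and a complete round of SplitRank with parameter $T$ and initial budget $\bar B$. There is an event, called success, whose probability given the history before the round is at least $1/6$, with the following property. If $\mathcal E$ holds, the round is successful, and the budget does not double, then after the round*
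$$D_k(\bar{\mathcal R})\le O(\Lambda)\Big(\frac{\min\{v,K\}}B+\sqrt{\frac vn}+\frac{\Gamma(\bar B+\sqrt{vn})}{T\chi_k}\Big).$$

*Proof.* Let $\bar{\mathcal R}$ be the list after the main pass, and let $\beta=\Gamma\bar B/(T\chi_k)$. Success requires the main pass to be clean for $k$. Then Lemma 10(c) gives $D_k(\bar{\mathcal R})\le v/B+\Lambda\beta$. It remains to prove the claim with $K$ in place of $\min\{v,K\}$. If $D_k(\bar{\mathcal R})=0$, nothing more is required.

*Choice of a probe.* Order the positions of Lemma 5(b) so that $\alpha(\bar{\mathcal R}(p_s))$ is nondecreasing and $\alpha(\bar{\mathcal R}(q_s))$ is nonincreasing in $s$. Let $g_s$ be the gain of $(p_s,q_s)$. Let $s^*$ maximize $sg_s$, and put $g=g_{s^*}$. Every pair $(p_s,q_{s'})$ with $s,s'\le s^*$ has gain at least $g$.

Let $u$ be the largest power of two that is at most $\max\{1,s^*/3\}$. Since $g_s\le s^*g/s$,

$$D_k(\bar{\mathcal R})\le\Lambda s^*g\le6\Lambda\,ug. \tag{8}$$

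Let $b$ be the largest power of two that is at most $\max\{1,\min\{B,\sqrt{vn}/u\}\}$. On $\mathcal E$ we have $u\le s^*\le\sqrt v$, and so

$$\tfrac12\min\{B,\sqrt{vn}/u\}\le b\le\sqrt{vn}/u. \tag{9}$$

Success also requires that probe $(u,b)$ is clean for $k$ and that its sample $\mathcal P$ has three properties.

1. It meets both $\{p_1,\dots,p_{s^*}\}$ and $\{q_1,\dots,q_{s^*}\}$.
2. It contains no position $p\le k$ with $k-p+1\le u/10$.
3. Its sublist $\mathcal S$ has at most $10|\mathcal V(\bar{\mathcal R})|/u^2$ inversions.

The first property always holds if $u=1$. Otherwise it fails with probability at most $2e^{-s^*/u}\le2e^{-3}<0.1$. The second fails with probability at most $0.1$ by the union bound. The third fails with probability at most $0.1$ by Markov's inequality. So success has probability at least $\frac12\cdot0.7\cdot\frac12\ge\frac16$.

*Three comparisons.* Let $\mathcal S'$ be the final sublist of the probe. Let $g'$ be the largest gain across the cut in $\mathcal S'$. Let $g''$ be the largest gain across the cut in $\mathcal S$ among pairs at sublist distance at most $2Z-1$. Replace either by zero if it is negative or undefined. We claim that

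$$g\le2g'+g''. \tag{10}$$

By property 1, $\mathcal S$ has an item $i$ above the cut and an item $j$ below it with $\alpha(j)-\alpha(i)\ge g$. If $\mathcal S$ and $\mathcal S'$ have the same items above the cut, then $g\le g'$.

Otherwise, choose an item $i'$ that is above the cut in $\mathcal S$ and below it in $\mathcal S'$, taking $i'=i$ if possible. Choose an item $j'$ that crosses in the other direction, taking $j'=j$ if possible. Each moves by at most $Z$, so their distance in $\mathcal S$ is at most $2Z-1$, and $\alpha(j')-\alpha(i')\le g''$.

If $j\ne j'$, then in $\mathcal S'$ item $j$ is below the cut and $j'$ is above it. So $\alpha(j)-\alpha(j')\le g'$ in either case. Similarly, $\alpha(i')-\alpha(i)\le g'$. Adding the three inequalities proves (10).

*The bound on $g'$.* An inverted pair at distance $d$ forces at least $d$ inversions, since every item between them is inverted with one of them. By property 3 and Lemma 5(c), inverted pairs in $\mathcal S'$ therefore have distance at most $\min\{K/u,\,10v/u^2\}$. Lemma 10(b) and (9) give

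$$ug'\le\frac{\min\{K,\,10v/u\}}b+\frac{\Gamma ub}{T\chi_k}\le\frac{2K}B+20\sqrt{\frac vn}+\frac{\Gamma\sqrt{vn}}{T\chi_k}.$$

*The bound on $g''$.* Items at distance at most $2Z-1$ in $\mathcal S$ are at distance at most $2Zu$ in $\bar{\mathcal R}$. Apply Lemma 10(b) to the main pass and use property 2. Since the budget does not double, $u^2Z\le\bar B^2/n$. Hence

$$ug''\le\frac{2u^2Z}{\bar B}+10\beta\le\frac{2\bar B}n+10\beta\le12\beta.$$

Substituting both bounds into (10) and (8) proves the lemma. ∎

**Lemma 12.** *Let $\lambda_t=32\kappa^{-1}\sqrt{\Lambda/t}\le1$. On $\mathcal E$, if a link with items $i,j$ has been shuffled $t$ times, then $\ln\mathcal C(i,j)$ has length at most $\lambda_t$.*

*Proof.* Let $A=\alpha(i)+\alpha(j)\le2$, $\pi=\alpha(i)/A$, and $\mu=\min\{\pi,1-\pi\}\ge\alpha(K)/A$. Lemma 7(b) and $\lambda_t\le1$ give

$$m(i,j)\ge tA\chi_K/4-\Lambda\ge tA\chi_K/8.$$

So $\eta=\sqrt{\Lambda/m(i,j)}$ satisfies $\eta/\mu\le4\kappa^{-1}\sqrt{\Lambda/t}=\lambda_t/8$.

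The set $\ln\mathcal C(i,j)$ is the image under $x\mapsto\ln(x/(1-x))$ of an interval that contains $\pi$ and has length at most $2\eta\le\mu/4$. On that interval, the derivative $1/x+1/(1-x)$ is at most $8/(3\mu)$. The image thus has length at most $16\eta/(3\mu)\le\lambda_t$. ∎
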